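\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_*}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\tod}{\overset{\mathbb{D}}{\to}}

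\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}
\title{Balanced higher-order least squares:\\ sharp sparsity conditions for partial goodness of fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher-order least squares (HOLS) checks a linear causal model for hidden confounding, one covariate at a time. Its existing high-dimensional guarantee requires three regressions to be sparse simultaneously and covers only a correctly specified model. We construct a balanced version of the test that needs sparsity on one side only. It is asymptotically standard normal under the global null if either the regression of the response or the two regressions among the covariates have $o(\sqrt n/\log p)$ nonzero coefficients. The other side may be completely dense. With suitable tuning, it is asymptotically equivalent to the original test under the original conditions. We also obtain local tests and familywise error control when the model is confounded or nonlinear. For $p$ polynomially larger than $n$, lower bounds show that our sparsity conditions for a single covariate are sharp, and that the local problem is strictly harder than the global one.
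\end{abstract}

\section{Introduction}
A regression coefficient loses its causal meaning when an unmeasured variable drives both the covariate and the response. In non-Gaussian data, such a variable leaves traces beyond the covariance matrix, so that its presence can be tested \citep{shimizu,entner}. \citet{sby} do this by comparing each least squares coefficient with a higher-order least squares (HOLS) coefficient. The two agree in a linear causal model, and the covariates for which they differ indicate where the model fails. An extension to nonlinear additive noise models is given by \citet{sb}.

The main high-dimensional result of \citet{sby} is their Theorem 2. It involves the sparsity $s$ of the regression of the response, the sparsity $s_j$ of the regression of the $j$-th covariate on the others, and the sparsity $\tilde s_j$ of a further regression of the cubed residual. For sub-Gaussian data from a correct model, the studentized difference of the two estimates is shown to be asymptotically standard normal if
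\begin{equation}\label{eq:old}
\begin{gathered}
s=o\Big(\frac{n^{1/2}}{\log^3p}\Big),\quad ss_j^2=o\Big(\frac{n^{3/2}}{\log^3p}\Big),\quad ss_j=o\Big(\frac{n}{\log^{5/2}p}\Big),\quad ss_j^{1/2}=o\Big(\frac{n^{1/2}}{\log^{3/2}p}\Big),\\
s_j=o\Big(\frac{n^{3/5}}{\log p}\Big),\quad s\tilde\lambda_j\sqrt{\log p}=o(1),\quad \tilde s_j\tilde\lambda_j^2=o(1).
\end{gathered}
\end{equation}
Here $\tilde\lambda_j$ is a penalty of order at least $n^{-1/2}\log^{5/2}p$. For $s\asymp s_j$, this requires $s=o(n^{1/3}/\log p)$. Their guarantees in the presence of confounding are proved for fixed $p$. A high-dimensional version of those should not rely on a small $s$, since confounding can itself make the least squares coefficients dense.

Other goodness of fit tests for high-dimensional regression also start from a sparse model for the response \citep{shah18,jankova}. \citet{jankova} make the test direction nearly orthogonal to the design by a square-root Lasso. In a linear model, this controls the bias when $s=o(\sqrt n/\log p)$, with no sparsity assumption on the direction. The part of our global result that concerns small $s$ is therefore to be expected from their work.

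For a single regression coefficient, it is known that one sparse regression out of two can suffice. See \citet{jm} and \citet{bfz} for Gaussian designs, \citet{bcnz} for approximately sparse partially linear models, and \citet{shah23} for tests of conditional independence. A related notion for treatment effects is the sparsity double robustness of \citet{bwz}. These results do not cover HOLS. Its test direction is a cubic function of an estimated residual, and a nodewise regression in a non-Gaussian design is only a projection, not a conditional mean.

Our main tool is a sequential correction of residuals. It uses the principle behind the approachability theorem of \citet{blackwell}, with a polynomial potential as in \citet{cbl}. The goal of making a residual nearly uncorrelated with many features is known as multiaccuracy \citep{hkrr}. It has been achieved by online algorithms and online-to-batch conversion \citep{gupta}; see also \citet{ajt}. In statistical inference, balancing is used by \citet{aiw} and sequential decorrelation by \citet{deshpande}. We need a version that returns a linear correction of controlled norm, tolerates the tails of cubed variables, and leaves an accurate fit untouched.

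\subsection{Our contribution}
We show that two numbers govern the problem:
\begin{equation}\label{eq:d}
d_j^0=1+\min(s,\;s_j+\tilde s_j)\qquad\text{and}\qquad d_j=1+s_j+\min(s,\tilde s_j).
\end{equation}
The following holds for sub-Gaussian data with $\log^3p=o(n)$, under a nondegeneracy condition.

First, under the global null, the conditions \eqref{eq:old} can be replaced by $d_j^0=o(\sqrt n/\log p)$ (Theorem \ref{th:global}). This permits $s=p$, or alternatively $s_j=\tilde s_j=p-1$. One statistic covers both cases, without knowledge of which side is sparse. It is a modification of the original statistic, and under \eqref{eq:old} it can be tuned so that the two differ by $o_p(1)$.

Second, if $d_j=o(\sqrt n/\log p)$, the same statistic gives valid local tests and confidence intervals under arbitrary confounding or nonlinearity (Theorem \ref{th:local}). No independence between residuals is assumed, whereas Theorems 4 and 5 of \citet{sby} need it even for fixed $p$. Inference is simultaneous over the covariates at the cost of a factor $\sqrt{\log p}$ in sparsity (Theorem \ref{th:simul}).

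Third, both quantities in \eqref{eq:d} are the right ones (Theorem \ref{th:lower}). Beyond our threshold for $d_j^0$, no valid test has power against all alternatives at distance of order $n^{-1/2}$. The minimax rate for estimating the HOLS discrepancy is $n^{-1/2}+d_j\log p/n$. These lower bounds hold for sparsities up to $p^{1/2-\eta}$, for any fixed $\eta>0$.

\subsection{Outline}
Section \ref{sec:method} develops the method and treats the global null. Section \ref{sec:local} deals with misspecified models and multiple testing. Section \ref{sec:models} applies the results to structural equation models and gives the lower bounds. Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\subsection{Notation}
We observe $n$ i.i.d.\ copies $(\bx_i,y_i)$ of $(\bX,Y)\in\mathbb R^p\times\mathbb R$, whose law may depend on $n$. We take $p\ge n$. For smaller $p$, the upper bounds hold with $\log n$ in place of $\log p$. Let $\bSig=\EE[\bX\bX^\top]$, let $\bX_{-j}$ be $\bX$ without its $j$-th entry, and let $\be_j$ be the $j$-th unit vector. Coefficient vectors for a subset of the covariates are padded with zeros when convenient. Powers of vectors are taken entrywise. We use the norms
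\[
\|\bv\|_{(k)}=\max_{|J|\le k}\|\bv_J\|_2\qquad\text{and}\qquad [R]_a=\sup_{r\ge1}r^{-a/2}\big(\EE|R|^r\big)^{1/r}.
\]
Thus $[\cdot]_1$ is the sub-Gaussian norm, and a product of $a$ sub-Gaussian variables has finite $[\cdot]_a$. The expectation $\Es$ is over a fresh copy of $(\bX,Y)$, with all fitted vectors held fixed. The same convention applies to $[\cdot]_a$. Numbered results of \citet{sby} refer to the arXiv version.

\section{Balanced higher-order least squares}\label{sec:method}
We begin with the population quantities, which require no model. Let $\bbeta=\bSig^{-1}\EE[\bX Y]$ and $\cE=Y-\bX^\top\bbeta$. Let $\bgam_j$ be the least squares coefficient of $X_j$ on $\bX_{-j}$, with residual $Z_j=X_j-\bX^\top\bgam_j$, and let $\tilde\bgam_j$ be that of $Z_j^3$ on $\bX_{-j}$. The three sparsities are
\[
s=\|\bbeta\|_0,\qquad s_j=\|\bgam_j\|_0,\qquad \tilde s_j=\|\tilde\bgam_j\|_0.
\]
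Since $Z_j$ is orthogonal to $\bX_{-j}$, the residual of $Z_j^3$ on all of $\bX$ is
\begin{equation}\label{eq:U}
U_j=Z_j^3-\bX^\top\bg_j,\qquad \bg_j=\tilde\bgam_j+\frac{\EE[Z_j^4]}{\EE[Z_j^2]}(\be_j-\bgam_j),\qquad \|\bg_j\|_0\le1+s_j+\tilde s_j.
\end{equation}
The residual of $Y$ on $\bX_{-j}$ is $W_j=Z_j\beta_j+\cE$. The HOLS check compares $\beta_j^{OLS}=\beta_j$ with $\beta_j^{HOLS}=\EE[Z_j^3W_j]/\EE[Z_j^4]$. We work with the rescaled discrepancy
\[
\theta_j=\EE[Z_j^4]\big(\beta_j^{HOLS}-\beta_j^{OLS}\big)=\EE[Z_j^3\cE]=\EE[U_jY].
\]
The factor $\EE[Z_j^4]$ is bounded above and below under our assumptions. The local null hypothesis $H_{0,j}$ is $\theta_j=0$. The global null is the causal model
\begin{equation}\label{eq:null}
Y\leftarrow\bX^\top\bbeta+\cE,\qquad \cE\text{ independent of }\bX,\qquad\EE[\cE]=0,
\end{equation}
under which every $H_{0,j}$ holds.

\subsection{Dense coefficients as a motivating case}
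Suppose that $\bgam_j$ and $\bg_j$ are sparse and $\bbeta$ is not. Take Lasso estimates from separate data, and set $\hat Z_j=X_j-\bX^\top\hat\bgam_j$ and $R=Y-\bX^\top\hat\bbeta$. Expanding the cube shows that the natural estimate of $\theta_j$ has bias
\begin{equation}\label{eq:motiv}
\Es\big[(\hat Z_j^3-\bX^\top\hat\bg_j)R\big]-\theta_j
=(\bg_j-\hat\bg_j)^\top\Es[\bX R]+(\bgam_j-\hat\bgam_j)^\top\Es[3\hat Z_j^2R\,\bX]+O\big(\|\hat\bgam_j-\bgam_j\|_2^2\big).
\end{equation}
As $\bbeta$ cannot be estimated consistently, the two moment vectors on the right need not be small in Euclidean norm. However, they are multiplied by nearly sparse vectors, so it is enough to make them small in $\|\cdot\|_{(k)}$ for a suitable $k$.

For the first vector, we subtract a linear function of $\bX$ from $R$. For the second, we subtract $\hat Z_j\bX^\top\bc$ from the product, where $\bc$ has $j$-th entry zero. This term has mean $(\bgam_j-\hat\bgam_j)^\top\bSig\bc$, so it replaces $3\hat Z_j^2R$ in \eqref{eq:motiv} by $3\hat Z_j^2R-\bX^\top\bc$. The result has the form of an orthogonal score \citep{dml}, but its correction terms will not be estimated consistently.

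\subsection{Balancing a residual}
Both corrections solve the same problem: given a variable $R$ and a set $J$ of covariates, find $\bb$ such that $R-\bX^\top\bb$ is nearly orthogonal to $\bX_J$ in the population. Algorithm \ref{alg:bal} does so from $m$ observations. It uses an integer $k\ge1$, a constant $A$, and
\[
\lambda=\sqrt{\log p/m},\qquad q=2\lceil2\log p\rceil.
\]
The algorithm tracks the accumulated inner products between covariates and residuals, and pushes against the largest ones with a vector of length $\kappa$. If $\kappa$ is large enough, the potential $\|\bS_i\|_q^q$ has no upward drift to first order. The smallest successful $\kappa$ is used, and $\kappa=0$ is tried first. The cost is $O(mp\log m)$ arithmetic operations and evaluations of powers.

\begin{algorithm}[ht]
\caption{$\textsc{Balance}(R,J)$, from observations $(\bx_i,r_i)$, $i=1,\dots,m$, of $(\bX,R)$}\label{alg:bal}
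\begin{algorithmic}[1]
\For{$\kappa=0,\ 1/m,\ 2/m,\ 4/m,\dots$, as long as $\kappa\le m$}
\State $\bS_0=\mathbf 0\in\mathbb R^J$
\For{$i=1$ to $m$}
\State $\bw_i=\bS_{i-1}^{q-1}$ and $\bb_i=\kappa\bw_i/\|\bw_i\|_2$, with $\bb_i=\mathbf 0$ if $\bw_i=\mathbf 0$
\State $\bS_i=\bS_{i-1}+\bx_{i,J}\,(r_i-\bx_{i,J}^\top\bb_i)$
\EndFor
\If{$\|\bS_m/m\|_{(k)}\le A\sqrt k\lambda$} \Return $m^{-1}\sum_{i=1}^m\bb_i$
\EndIf
\EndFor
\State \Return $\mathbf 0$
\end{algorithmic}
\end{algorithm}

Throughout, $L\ge1$ is a fixed constant.
\begin{description}
\item[(A1)] $[\bu^\top\bX]_1\le L\|\bu\|_2$ for all $\bu$, $[\cE]_1\le L$, and the smallest eigenvalue of $\bSig$ is at least $1/L$.
\item[(A2)] $m\le n/5$, $\log^3p=o(m)$ and $k=o(m/\log p)$.
\end{description}

\begin{lemm}\label{lem:bal}
Assume (A1) and (A2). Let $R$ be a fixed function of $(\bX,Y)$ with $[R]_3\le K$, and let $\bmu=\EE[\bX_JR]$. Suppose that $A$ exceeds a constant depending only on $K$ and $L$. For large $n$, with probability $1-O(p^{-3})$, the output $\bb$ of Algorithm \ref{alg:bal} satisfies
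\begin{enumerate}
\item[(i)] $\|\Es[\bX_J(R-\bX^\top\bb)]\|_{(k)}\le2A\sqrt k\lambda$;
\item[(ii)] $\|\bb\|_2\le2L\|\bmu\|_2$;
\item[(iii)] $\bb=\mathbf 0$ if $\|\bmu\|_2\le A\sqrt k\lambda/2$.
\end{enumerate}
\end{lemm}

The lemma assumes no sparsity. Part (i) controls the dense side of the problem. Part (iii) ensures that the sparse side is left alone, so that we can balance both sides without knowing which is which. Part (ii) makes the corrections vanish when the initial fits are consistent.

\subsection{The global null hypothesis}
Algorithm \ref{alg:test} gives the full procedure. A Lasso fit of a vector $\br\in\mathbb R^m$ on a design $\bx$ means a minimizer of $\|\br-\bx\bv\|_2^2/m+2A_0\lambda\|\bv\|_1$. In all results, $A_0$ is a constant that is sufficiently large in terms of $L$, and $A$ is a constant that is sufficiently large in terms of $L$ and $A_0$.

\begin{algorithm}[ht]
\caption{Balanced HOLS check}\label{alg:test}
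\begin{algorithmic}[1]
\State Split the data into $I_1,\dots,I_4$ of size $m$ each and $I_5$ of size $N=n-4m$
\State On $I_1$, fit $Y$ on $\bX$ and $X_j$ on $\bX_{-j}$ by the Lasso, giving $\hat\bbeta$ and $\hat\bgam_j$; set $\hat Z_j=X_j-\bX^\top\hat\bgam_j$
\State On $I_2$, fit $\hat Z_j^3$ on $\bX$ by the Lasso, giving $\hat\bg_j$
\State On $I_3$, compute $\bb=\textsc{Balance}(Y-\bX^\top\hat\bbeta,\{1,\dots,p\})$; set $\hat\cE=Y-\bX^\top(\hat\bbeta+\bb)$
\State On $I_3$, compute $\ba_j=\textsc{Balance}(\hat Z_j^3-\bX^\top\hat\bg_j,\{1,\dots,p\})$; set $\hat U_j=\hat Z_j^3-\bX^\top(\hat\bg_j+\ba_j)$
\State On $I_4$, compute $\bc_j=\textsc{Balance}(3\hat Z_j^2\hat\cE,\{1,\dots,p\}\setminus\{j\})$
\State On $I_5$, let $\hat\theta_j$ and $\hat\sigma_j^2$ be the mean and variance (with divisor $N$) of $\psi_j=\hat U_j\hat\cE-\hat Z_j\bX^\top\bc_j$
\State Set $T_j=\sqrt N\hat\theta_j/\hat\sigma_j$ and $p_j=2(1-\Phi(|T_j|))$
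\end{algorithmic}
\end{algorithm}

We need two more assumptions. The second refers to the covariate under test.
\begin{description}
\item[(A3)] $s\le k$ or $\|\bbeta\|_2\le L$.
\item[(B)] $\Var(Y\mid\bX)\ge1/L$ almost surely, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\EE[U_j^2]\ge1/L$ and $s_j=o(m/\log p)$;
\item[(ii)] given $\bX_{-j}$, the variable $X_j$ has a density bounded by $L$.
\end{enumerate}
\end{description}
For dense $\bbeta$, (A3) amounts to a bounded second moment of $Y$. Assumption (B) serves only to keep the variance of $\psi_j$ away from zero. Its second form puts no restriction on $s_j$. Let
\[
\delta_n(d)=\frac{\sqrt{nkd}\,\log p}{m}.
\]

\begin{theo}\label{th:global}
Assume model \eqref{eq:null}, or merely $\EE[\cE\mid\bX]=0$. Let (A1)--(A3) and (B) hold. If $d_j^0\le k$ and $\delta_n(d_j^0)\to0$, then
\[
T_j\tod\cN(0,1).
\]
In particular, for $m=\lfloor n/5\rfloor$ and $k=\lceil\sqrt n/\log p\rceil$, the requirements on $d_j^0$ hold as soon as
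\begin{equation}\label{eq:new}
\min(s,\;s_j+\tilde s_j)=o\big(\sqrt n/\log p\big).
\end{equation}
If the assumptions of the first statement hold with $m=o(n)$ and $s+s_j+\tilde s_j=o(m/\log p)$, then
\begin{equation}\label{eq:expansion}
T_j=\frac{\sum_{i=1}^nu_{ij}\epsilon_i}{(n\,\EE[U_j^2\cE^2])^{1/2}}+o_p(1),
\end{equation}
where $u_{ij}$ and $\epsilon_i$ are the values of $U_j$ and $\cE$ at observation $i$.
\end{theo}

To compare with Theorem 2 of \citet{sby}, suppose that \eqref{eq:null} and \eqref{eq:old} hold with $s\ge1$. Suppose also that the limiting variance is bounded away from zero, which their studentization requires as well. Then $\log^6p=o(n)$, and each of $s,s_j,\tilde s_j$ is $o(n/\log^2p)$. The choice $m=\lfloor n/(5\log p)\rfloor$, $k=\lceil\sqrt n/\log^2p\rceil$ thus meets all conditions for \eqref{eq:expansion}. Their proof gives the same expansion for the original statistic, since their variable $V_j$ equals $U_j/\EE[Z_j^4]$. Hence the two statistics differ by $o_p(1)$, and they have the same limiting power against every contiguous alternative.

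\section{Local null hypotheses under misspecification}\label{sec:local}
We now drop the model \eqref{eq:null}. The residual $\cE$ is orthogonal to $\bX$ by definition, but may otherwise depend on it in any way.

\begin{theo}\label{th:local}
Assume (A1)--(A3) and $d_j\le k$. Then $\hat\sigma_j$ is bounded by a constant with probability tending to one, and
\[
\hat\theta_j-\theta_j=O_p\Big(n^{-1/2}+\sqrt{kd_j}\,\frac{\log p}{m}\Big).
\]
If also (B) holds and $\delta_n(d_j)\to0$, then $\sqrt N(\hat\theta_j-\theta_j)/\hat\sigma_j\tod\cN(0,1)$.
\end{theo}

With the tuning used for \eqref{eq:new}, the condition is $d_j=o(\sqrt n/\log p)$. Then $p_j$ is an asymptotically valid p-value for $H_{0,j}$, and the power tends to one whenever $\sqrt n|\theta_j|\to\infty$. The fixed-$p$ result of \citet[Theorem 4]{sby} assumes that $\cE$ is independent of $Z_j$ and of $Z_j^3-\bX^\top\tilde\bgam_j$, and that $\EE[Z_j^2\cE\bX_{-j}]=\mathbf 0$. The empirical variance removes the need for independence, and the correction $\bc_j$ removes the moment condition.

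\paragraph{Multiplicity correction.} Testing $p$ hypotheses requires accuracy far in the tails, which does not follow from convergence in distribution. The next result supplies it.

\begin{theo}\label{th:simul}
Assume (A1)--(A3), and let (B) hold uniformly over a nonrandom set $\mathcal J\subseteq\{1,\dots,p\}$. Let $d=\max_{j\in\mathcal J}d_j$. If $\EE[\cE\mid\bX]=0$, one may take $d=\max_{j\in\mathcal J}d_j^0$ instead. Suppose that $d\le k$ and $\delta_n(d)\sqrt{\log p}\to0$. Then, for fixed $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/(2p))$,
\[
\limsup_{n\to\infty}\PP\Big(\sqrt N|\hat\theta_j-\theta_j|\ge z\hat\sigma_j\ \text{ for some }j\in\mathcal J\Big)\le\alpha.
\]
\end{theo}

Rejecting $H_{0,j}$ when $p_j\le\alpha/p$ thus controls the familywise error rate in $\mathcal J$. With $\mathcal J=\{1,\dots,p\}$, this also gives a test of \eqref{eq:null} that uses all covariates. For $m=\lfloor n/5\rfloor$ and $k=\lceil\sqrt n/\log^{3/2}p\rceil$, the sparsity condition is $d=o(\sqrt n/\log^{3/2}p)$.

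\section{Specific models}\label{sec:models}
\subsection{Linear structural equation models with hidden nodes}
Let the nodes of a directed acyclic graph satisfy $X_l\leftarrow\Psi_l+\sum_{l'\in\mathrm{PA}(l)}B_{ll'}X_{l'}$, where the $\Psi_l$ are independent and centered, with positive finite variances. Let $Y$ be a linear function of all nodes plus independent centered noise. Only $p$ nodes are observed, and they form $\bX$. The Markov boundary of a node consists of its parents, its children and the other parents of its children, in the graph without $Y$. \citet[Theorem 9]{sby} identify the covariates with a fully observed Markov boundary as free of confounding bias.

\begin{corr}\label{cor:sem}
Let $\mathcal J$ be a set of observed nodes whose Markov boundaries are fully observed and have maximal size $o(\sqrt n/\log^{3/2}p)$. Take $m=\lfloor n/5\rfloor$ and $k=\lceil\sqrt n/\log^{3/2}p\rceil$. Assume (A1)--(A3), and (B) uniformly over $\mathcal J$. Then
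\[
\limsup_{n\to\infty}\PP\big(p_j\le\alpha/p\text{ for some }j\in\mathcal J\big)\le\alpha.
\]
\end{corr}

The sparsity requirement is local. Neither the number of hidden nodes, nor the number of parents of $Y$, nor the degrees elsewhere in the graph are restricted.

\subsection{Models that no test can tell apart}
The obstacle to weaker conditions has a causal interpretation. A weak hidden confounder can be imitated by a sparse combination of observed covariates whose support is unknown. We make this precise with the sparse mixture technique of \citet{ren} and \citet{caiguo}.

Let $\mathcal P(t_0,t_1,t_2)$ be the class of laws that satisfy (A1), $\|\bbeta\|_2\le L$, and (B) in the form (ii) for $j=1$, and that have $s\le t_0$, $s_1\le t_1$ and $\tilde s_1\le t_2$. Let $\mathcal P_0(t_0,t_1,t_2)$ be the subclass satisfying \eqref{eq:null}.

\begin{theo}\label{th:lower}
Let $L$ exceed a universal constant, and fix $\eta\in(0,1/2)$. Let $t=t_n$ be positive integers with $t\le p^{1/2-\eta}$ and $t\log p=o(n)$. There is $c=c(\eta)>0$ such that the following holds.
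\begin{enumerate}
\item[(a)] If $\min(t_0,t_1+t_2)\ge2t$, there are laws $Q_n\in\mathcal P(1,0,0)$ with $\theta_1\ge ct\log p/n$ such that every sequence of tests $\phi_n\in[0,1]$ satisfies
\[
\EE_{Q_n}[\phi_n]\le\sup_{P\in\mathcal P_0(t_0,t_1,t_2)}\EE_P[\phi_n]+o(1).
\]
If $t_1\ge t$, one can take for $Q_n$ a linear model with one hidden confounder.
\item[(b)] If $t_1+\min(t_0,t_2)\ge2t$, then, with the infimum over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P(t_0,t_1,t_2)}\PP_P\Big(|\check\theta-\theta_1|\ge c\big(n^{-1/2}+t\log p/n\big)\Big)\ge\frac14.
\]
\end{enumerate}
\end{theo}

Part (a) shows that the little-$o$ in \eqref{eq:new} cannot be replaced by a small constant. Suppose that $p\ge n^{1+\eta'}$ for some $\eta'>0$, that $\log^3p=o(n)$, and that $\min(t_0,t_1+t_2)\ge c'\sqrt n/\log p$ for some $c'>0$. Take $t\asymp\sqrt n/\log p$. Then every test of asymptotic level $\alpha$ over $\mathcal P_0(t_0,t_1,t_2)$ has asymptotic power at most $\alpha$ against $Q_n$. Yet $Q_n$ has $d_1=1$ and $\sqrt n\theta_1$ bounded away from zero, so by Theorem \ref{th:local} the test based on $T_1$ has asymptotic power above $\alpha$ there. Neither this test nor any other with such power can be valid on the larger null class.

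Part (b) matches Theorem \ref{th:local} with $m=\lfloor n/5\rfloor$ and $k=d:=1+t_1+\min(t_0,t_2)$. If $3\le d\le p^{1/2-\eta}$, $d\log p=o(n)$ and $\log^3p=o(n)$, the minimax rate for $\theta_1$ is therefore
\[
n^{-1/2}+d\log p/n.
\]
In particular, consider small $s$ and $s_j\gg\sqrt n/\log p$. The global test keeps its level, but $\theta_j$ cannot be estimated at rate $n^{-1/2}$, even if $s=\tilde s_j=0$.

\section{Discussion}\label{sec:disc}
The HOLS check can be run when the regression of the response is arbitrarily dense, provided that the regressions attached to the tested covariate are sparse. This suits its purpose, which is to examine individual covariates in a model that may be wrong elsewhere. The amount of sparsity needed is given by $d_j^0$ for the global null and by $d_j$ for inference on $\theta_j$.

Our guarantees concern the balanced statistic, and we make no claim about the original one outside \eqref{eq:old}. Unlike the original, it splits the sample, although \eqref{eq:expansion} shows that this need not cost first-order efficiency. The constants $A_0$ and $A$ depend on $L$, as is usual in Lasso theory, and we have not studied their practical choice. We have also not determined whether the additional factor $\sqrt{\log p}$ in Theorem \ref{th:simul} is necessary, or what the rate is for sparsities above $\sqrt p$.

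\appendix
\section{Proofs}
Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$ or $j$. The norm $[R]_a$ is nonincreasing in $a$. H\"older's inequality and (A1) give
\begin{equation}\label{eq:basic}
[RR']_{a+a'}\le2^{(a+a')/2}[R]_a[R']_{a'},\qquad \|\EE[\bX R]\|_2\le\sqrt2L\,(\EE[R^2])^{1/2}.
\end{equation}
We have $\|\bv\|_2^2\le L\,\EE[(\bX^\top\bv)^2]$, and a projection does not increase second moments. Hence $\|\bgam_j\|_2$, $[Z_j]_1$, $\|\bg_j\|_2$ and $[U_j]_3$ are bounded in terms of $L$.

\subsection{Proof of Lemma \ref{lem:bal}}
The following inequality covers both martingales and the sums steered by Algorithm \ref{alg:bal}.

\begin{lemm}\label{lem:moment}
Assume (A2) and let $a\in\{4,6\}$. Let $\bxi_1,\dots,\bxi_m$ be random vectors of dimension at most $p$, adapted to $(\mathcal F_i)$, with partial sums $\bS_i$. Suppose that, for all $i$, all coordinates $l$ and all $r\ge1$,
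\[
\EE\big[|\xi_{il}|^r\mid\mathcal F_{i-1}\big]\le(Kr^{a/2})^r\qquad\text{and}\qquad(\bS_{i-1}^{q-1})^\top\EE[\bxi_i\mid\mathcal F_{i-1}]\le0.
\]
With probability at least $1-p^{-4}$, the norm $\|\bS_m/m\|_\infty$ is at most $CK\lambda$ if $a=4$, and at most $CK$ if $a=6$. The constant $C$ is universal.
\end{lemm}

By \eqref{eq:basic}, $\|\bmu\|_2$ is bounded in terms of $K$ and $L$. Consider the inner loop of Algorithm \ref{alg:bal} for every grid value $\kappa\le2L\|\bmu\|_2$, whether or not the algorithm reaches it. Given the past, the entries of $\bxi_i=\bx_{i,J}(r_i-\bx_{i,J}^\top\bb_i)$ have $[\cdot]_4$ bounded in terms of $K$ and $L$. The conditional mean is $\bmu-\bSig_{JJ}\bb_i$. Apply Lemma \ref{lem:moment} to the centered increments. With $\bar\bb=m^{-1}\sum_i\bb_i$ and a constant $C_1=C_1(K,L)\ge1$, we get
\begin{equation}\label{eq:pop}
\|\bS_m/m-(\bmu-\bSig_{JJ}\bar\bb)\|_\infty\le C_1\lambda.
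\end{equation}
If moreover $\kappa\ge L\|\bmu\|_2$, then
\[
\bw_i^\top(\bmu-\bSig_{JJ}\bb_i)\le\|\bw_i\|_2\big(\|\bmu\|_2-\kappa/L\big)\le0.
\]
In this case Lemma \ref{lem:moment} also applies to the uncentered increments, and gives
\begin{equation}\label{eq:steer}
\|\bS_m/m\|_\infty\le C_1\lambda.
\end{equation}
There are $O(\log m)$ grid values, so all these bounds hold together with probability $1-O(p^{-3})$.

Let $A\ge2C_1$, and note that $\|\bv\|_{(k)}\le\min(\|\bv\|_2,\sqrt k\|\bv\|_\infty)$. If $\|\bmu\|_2\le A\sqrt k\lambda/2$, then \eqref{eq:pop} shows that $\kappa=0$ is accepted. This proves (iii). Otherwise $L\|\bmu\|_2\ge\lambda\ge1/m$, and $2L\|\bmu\|_2\le m$ for large $n$. The grid then contains a point of $[L\|\bmu\|_2,2L\|\bmu\|_2]$, which meets the stopping rule by \eqref{eq:steer}. In both cases the algorithm stops at some $\kappa\le2L\|\bmu\|_2$. As $\|\bar\bb\|_2\le\kappa$, this proves (ii). Finally, (i) follows from the stopping rule and \eqref{eq:pop}. \qed

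\subsubsection{Proof of Lemma \ref{lem:moment}}
Put $\nu=a/2$, $K'=e^2K$, $C_*=\sum_{r\ge2}r^42^{2-r}$ and
\[
M_i^2=4K'^2q^{2\nu}+2C_*K'^2qi.
\]
We show by induction that $\EE\|\bS_i\|_q^q\le M_i^q$. This is clear for $i=0$. Suppose it holds for $i-1$, and write $M=M_{i-1}$. Since $p^{1/q}\le e$, H\"older's inequality gives
\[
\EE\sum_l|S_{i-1,l}|^{q-r}\le p^{r/q}M^{q-r}\le e^rM^{q-r},\qquad 2\le r\le q.
\]
As $q$ is even, $\|\bS_i\|_q^q=\sum_l(S_{i-1,l}+\xi_{il})^q$. In the binomial expansion, the sum of the terms linear in $\bxi_i$ has nonpositive expectation by assumption. Using $\binom qr\le(eq/r)^r$, we obtain
\[
\EE\|\bS_i\|_q^q\le M^q\Big(1+\sum_{r=2}^q\Big(\frac{K'qr^{\nu-1}}{M}\Big)^r\Big).
\]
For $r\le q$, the fraction is at most $K'q^\nu/M\le1/2$. The sum is thus at most $(K'q/M)^2\sum_{r\ge2}r^{2\nu-2}2^{2-r}\le C_*K'^2q^2/M^2$. By Bernoulli's inequality,
\[
\EE\|\bS_i\|_q^q\le M^q\Big(1+\frac q2\cdot\frac{2C_*K'^2q}{M^2}\Big)\le\big(M^2+2C_*K'^2q\big)^{q/2}=M_i^q.
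\]
Markov's inequality now yields $\PP(\|\bS_m\|_\infty>eM_m)\le e^{-q}\le p^{-4}$. Finally, $M_m/m\le CK(\lambda+\log^\nu p/m)$, and $\log^3p\le m$ gives both claims. \qed

\subsection{Proof of Theorems \ref{th:global} and \ref{th:local}}
We use two lemmata. The first concerns the initial fits, and the second the score $\psi_j$.

\begin{lemm}\label{lem:lasso}
Assume (A1)--(A3). There are $C$ and $c_0>0$, depending only on $L$ and $A_0$, such that the following holds for all $j$ together with probability $1-O(p^{-3})$. Let $(\bDel,t)$ be any of the pairs
\[
(\hat\bbeta-\bbeta,\ s),\qquad(\hat\bgam_j-\bgam_j,\ s_j),\qquad(\hat\bg_j-\bg_j,\ 1+s_j+\tilde s_j).
\]
Then $\|\bDel\|_2\le C$. If $t\lambda^2\le c_0$, then also $\|\bDel\|_2\le C\sqrt t\lambda$ and $\|\bDel\|_1\le Ct\lambda$.
\end{lemm}

\begin{lemm}\label{lem:score}
Assume (A1)--(A3). On an event that is determined by $I_1,\dots,I_4$ and has probability $1-O(p^{-2})$, the following holds for all $j$.
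\begin{enumerate}
\item[(a)] $[\psi_j]_4\le C$.
\item[(b)] If $d_j\le k$, then $|\Es[\psi_j]-\theta_j|\le C\sqrt{kd_j}\lambda^2$. If $\EE[\cE\mid\bX]=0$, the same statement holds with $d_j^0$ in place of $d_j$.
\item[(c)] Under (B), $\sigma_{*j}^2:=\Es[(\psi_j-\Es[\psi_j])^2]\ge1/C$.
\item[(d)] If $\EE[\cE\mid\bX]=0$ and $t=1+s+s_j+\tilde s_j\le c_0/\lambda^2$, then $\Es[(\psi_j-U_j\cE)^2]\le Ct\lambda^2$.
\end{enumerate}
\end{lemm}

Condition on $I_1,\dots,I_4$, on the event of Lemma \ref{lem:score}. The $N\ge n/5$ values of $\psi_j$ on $I_5$ are then i.i.d., with bounded fourth moments by (a). Chebyshev's inequality gives $\hat\theta_j-\Es[\psi_j]=O_p(n^{-1/2})$ and $\hat\sigma_j^2-\sigma_{*j}^2=o_p(1)$. Together with (b), this proves the first part of Theorem \ref{th:local}.

Under (B), parts (a) and (c) and the Berry--Esseen theorem give $\sqrt N(\hat\theta_j-\Es[\psi_j])/\hat\sigma_j\tod\cN(0,1)$. By (b), $\sqrt N|\Es[\psi_j]-\theta_j|\le C\delta_n(d_j)$, which completes the proof of Theorem \ref{th:local}. If $\EE[\cE\mid\bX]=0$, then $\theta_j=0$ and we may use $d_j^0$ instead. This gives the first claim of Theorem \ref{th:global}. For the tuning preceding \eqref{eq:new}, we have $k\to\infty$ and $\delta_n(d)^2\asymp d/k$, which gives the second claim.

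For \eqref{eq:expansion}, note that $\psi_j-U_j\cE$ has conditional mean $o(n^{-1/2})$ by (b), and conditional second moment $o(1)$ by (d). Hence
\[
\sqrt N\hat\theta_j=N^{-1/2}\sum_{i\in I_5}u_{ij}\epsilon_i+o_p(1),\qquad\hat\sigma_j^2=\EE[U_j^2\cE^2]+o_p(1).
\]
Since $N/n\to1$, the normalized sum differs from $n^{-1/2}\sum_{i=1}^nu_{ij}\epsilon_i$ by $o(1)$ in mean square. By (c), $\EE[U_j^2\cE^2]$ is bounded away from zero, and \eqref{eq:expansion} follows. \qed

\subsubsection{Proof of Lemma \ref{lem:lasso}}
The sparse case is the usual Lasso argument with an approximation error \citep[Chapter 6]{bvdg}. We give the details along with the dense case. Write $|\br|_m^2=\|\br\|_2^2/m$, and let $\bx$ be the design matrix of $I_1$ or $I_2$. We use three probabilistic facts.

First, by Lemma 1 in the supplement of \citet{lw}, applied without measurement noise, a design satisfying (A1) obeys
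\begin{equation}\label{eq:RE}
|\bx\bv|_m^2\ge\|\bv\|_2^2/(2L)-C\lambda^2\|\bv\|_1^2\qquad\text{for all }\bv,
\end{equation}
with probability at least $1-Ce^{-m/C}$, once $m\ge C\log p$. The result is stated there for centered rows. Multiplying the rows by independent random signs centers them and changes neither $\bx^\top\bx$ nor $\bSig$.

Second, the vectors $\bX\cE$, $\bX_{-j}Z_j$ and $\bX U_j$ have mean zero, and their entries have $[\cdot]_4$ bounded in terms of $L$. By Lemma \ref{lem:moment}, their sample means have supremum norm at most $A_0\lambda/2$ if $A_0$ is large enough.

Third, let $R$ be a function that is fixed before the relevant fold is used, with sample values $\br$. Lemma \ref{lem:moment} with $a=6$, applied to the centered $R^2$, gives
\begin{equation}\label{eq:emp}
|\br|_m^2\le C[R]_3^2.
\end{equation}
We use these facts $O(p)$ times, so the total failure probability is $O(p^{-3})$.

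Let $\hat\bv$ be a Lasso fit of some $\br$ on $\bx$ or on a subset of its columns. Comparing its objective with that of $\mathbf 0$ gives $|\bx\hat\bv|_m\le2|\br|_m$ and $2A_0\lambda\|\hat\bv\|_1\le|\br|_m^2$. By \eqref{eq:RE},
\begin{equation}\label{eq:dense}
\|\hat\bv\|_2\le C(1+|\br|_m^2).
\end{equation}
Next, suppose that $\br=\bx\bv+\br'+\br''$, where
\[
\|\bv\|_0\le t,\qquad\|\bx^\top\br'/m\|_\infty\le A_0\lambda/2,\qquad|\br''|_m\le C\varepsilon,\qquad\varepsilon:=\sqrt t\lambda.
\]
Let $\bDel=\hat\bv-\bv$. Comparing the objective with that of $\bv$ gives
\[
|\bx\bDel|_m^2\le A_0\lambda\|\bDel\|_1+\tfrac12|\bx\bDel|_m^2+2|\br''|_m^2+2A_0\lambda\big(2\sqrt t\|\bDel\|_2-\|\bDel\|_1\big).
\]
Thus $|\bx\bDel|_m^2+\lambda\|\bDel\|_1\le C(\varepsilon\|\bDel\|_2+\varepsilon^2)$. Inserting this in \eqref{eq:RE}, we find
\[
\|\bDel\|_2^2\le C\big(\varepsilon\|\bDel\|_2+\varepsilon^2+\varepsilon^2\|\bDel\|_2^2+\varepsilon^4\big).
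\]
If $\varepsilon^2\le c_0$ for a small enough $c_0$, it follows that $\|\bDel\|_2\le C\sqrt t\lambda$, and then that $\|\bDel\|_1\le Ct\lambda$.

With $\br''=\mathbf 0$, this proves the sparse bounds for $\hat\bbeta$ and $\hat\bgam_j$. By \eqref{eq:emp} and \eqref{eq:dense}, $\|\hat\bgam_j\|_2\le C$, and likewise $\|\hat\bbeta\|_2\le C$ if $\|\bbeta\|_2\le L$. If instead $s\le k$, the sparse bound gives $\|\hat\bbeta-\bbeta\|_2\le C$, because $k\lambda^2\to0$.

Now condition on $I_1$. Then $[\hat Z_j^3]_3\le C$, so $\|\hat\bg_j\|_2\le C$ by \eqref{eq:emp} and \eqref{eq:dense}. Factoring the difference of cubes gives
\begin{equation}\label{eq:cube}
[\hat Z_j^3-Z_j^3]_3\le C\|\hat\bgam_j-\bgam_j\|_2.
\end{equation}
If $t=1+s_j+\tilde s_j\le c_0/\lambda^2$, the right side is at most $C\sqrt t\lambda$. By \eqref{eq:U} and \eqref{eq:emp}, the decomposition $\hat Z_j^3=\bX^\top\bg_j+U_j+(\hat Z_j^3-Z_j^3)$ on $I_2$ then has the form treated above. This gives the sparse bounds for $\hat\bg_j$. \qed

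\subsubsection{Proof of Lemma \ref{lem:score}}
Work on the event of Lemma \ref{lem:lasso}, and apply Lemma \ref{lem:bal} to each of the $2p+1$ calls of Algorithm \ref{alg:bal}, conditionally on the earlier folds.

\paragraph{Part (a).} The variables balanced on $I_3$ have $[\cdot]_3\le C$. Lemma \ref{lem:bal}(ii) gives $\|\bb\|_2,\|\ba_j\|_2\le C$. Hence $[3\hat Z_j^2\hat\cE]_3\le C$, and in turn $\|\bc_j\|_2\le C$. None of these constants depends on $A$, so one choice of $A$ meets the requirement of Lemma \ref{lem:bal} in all calls. Part (a) follows from \eqref{eq:basic}.

\paragraph{Size of the corrections.} Let $\bmu_b,\bmu_a,\bmu_c$ be the vectors $\bmu$ of the calls that produce $\bb,\ba_j,\bc_j$. Since $\EE[\bX\cE]=\EE[\bX U_j]=\mathbf 0$, \eqref{eq:basic} and \eqref{eq:cube} give
\begin{equation}\label{eq:mu}
\|\bmu_b\|_2\le C\|\hat\bbeta-\bbeta\|_2,\qquad\|\bmu_a\|_2\le C\big(\|\hat\bgam_j-\bgam_j\|_2+\|\hat\bg_j-\bg_j\|_2\big).
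\end{equation}
If $\EE[\cE\mid\bX]=0$, then $\bmu_c=3\Es[\bX_{-j}\hat Z_j^2\bX^\top(\bbeta-\hat\bbeta-\bb)]$. With Lemma \ref{lem:bal}(ii) for $\bb$, this yields
\begin{equation}\label{eq:muc}
\|\bmu_c\|_2\le C\|\hat\bbeta-\bbeta\|_2.
\end{equation}
Again the constants do not depend on $A$. For large enough $A$, Lemmata \ref{lem:bal}(iii) and \ref{lem:lasso} therefore imply
\begin{equation}\label{eq:zero}
\begin{aligned}
\bb&=\mathbf 0&&\text{if }s\le k,\\
\ba_j&=\mathbf 0&&\text{if }1+s_j+\tilde s_j\le k,\\
\bc_j&=\mathbf 0&&\text{if }s\le k\text{ and }\EE[\cE\mid\bX]=0.
\end{aligned}
\end{equation}
We now fix $A$, and allow constants to depend on it.

\paragraph{Part (b).} Define
\[
D=\hat Z_j-Z_j=\bX^\top(\bgam_j-\hat\bgam_j),\qquad F=\bX^\top(\bbeta-\hat\bbeta),\qquad G=3\hat Z_j^2\hat\cE-\bX^\top\bc_j,
\]
and $\Xi=D^3-3\hat Z_jD^2$. Since $Z_j$ is orthogonal to $\bX_{-j}$, we have the identities
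\begin{equation}\label{eq:id}
\hat Z_j^3=Z_j^3+3\hat Z_j^2D+\Xi,\qquad\Es[\hat Z_j\bX^\top\bc_j]=\Es[D\bX^\top\bc_j].
\end{equation}
Also $[\Xi]_3\le C\|\hat\bgam_j-\bgam_j\|_2^2$.

By Lemma \ref{lem:bal}(i), each of $\Es[\bX\hat\cE]$, $\Es[\bX\hat U_j]$ and $\Es[\bX_{-j}G]$ has $\|\cdot\|_{(k)}\le2A\sqrt k\lambda$. Let $\bv$ be one of these vectors. Outside its $k$ largest entries in absolute value, $\bv$ is bounded by $\|\bv\|_{(k)}/\sqrt k$. Hence any pair $(\bDel,t)$ from Lemma \ref{lem:lasso} with $t\le k$ satisfies
\begin{equation}\label{eq:pair}
|\bDel^\top\bv|\le\big(\|\bDel\|_2+\|\bDel\|_1/\sqrt k\big)\|\bv\|_{(k)}\le C\sqrt{kt}\lambda^2.
\end{equation}

\emph{Case 1: $t=1+s_j+\tilde s_j\le k$.} Here $\ba_j=\mathbf 0$. As $\hat\cE-Y$ is linear in $\bX$, we have $\Es[U_j\hat\cE]=\theta_j$. By \eqref{eq:id},
\[
\Es[\psi_j]-\theta_j=\Es[DG]-(\hat\bg_j-\bg_j)^\top\Es[\bX\hat\cE]+\Es[\Xi\hat\cE].
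\]
The first two terms are bounded by \eqref{eq:pair}, and the third by $Cs_j\lambda^2$. The bias is thus at most $C\sqrt{kt}\lambda^2$ in absolute value.

\emph{Case 2: $s\le k$ and $\EE[\cE\mid\bX]=0$.} Whenever $s\le k$, we have $\bb=\mathbf 0$ and $\hat\cE=\cE+F$. Using $\EE[\bX\cE]=\mathbf 0$ and \eqref{eq:id}, we get
\begin{equation}\label{eq:case2}
\Es[\psi_j]=\Es[\hat Z_j^3\cE]+\Es[\hat U_jF]-\Es[D\bX^\top\bc_j].
\end{equation}
In the present case, $\theta_j$ and the first term vanish, and the last term vanishes by \eqref{eq:zero}. By \eqref{eq:pair}, the middle term is at most $C\sqrt{ks}\lambda^2$ in absolute value.

\emph{Case 3: $s\le k$ and $s_j\le k$.} Insert \eqref{eq:id} in \eqref{eq:case2}, and use $\cE=\hat\cE-F$:
\[
\Es[\psi_j]-\theta_j=\Es[\hat U_jF]+\Es[DG]-3\Es[\hat Z_j^2DF]+\Es[\Xi\cE].
\]
By \eqref{eq:pair} and \eqref{eq:basic}, the four terms are bounded by $C\lambda^2$ times $\sqrt{ks}$, $\sqrt{ks_j}$, $\sqrt{ss_j}$ and $s_j$, respectively. Their sum is at most $C\sqrt{k(s+s_j)}\lambda^2$.

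The number $d_j$ equals $1+s_j+\tilde s_j$ or $1+s_j+s$, so Cases 1 and 3 give the first claim. The number $d_j^0$ equals $1+s_j+\tilde s_j$ or $1+s$, so Cases 1 and 2 give the second.

\paragraph{Part (c).} Given $\bX$, the score is affine in $Y$ with slope $\hat U_j$. Therefore
\[
\sigma_{*j}^2\ge\Es[\hat U_j^2\Var(Y\mid\bX)]\ge\Es[\hat U_j^2]/L.
\]
Under (B)(i), we use that $U_j$ has the smallest second moment among all $Z_j^3-\bX^\top\bv$. With \eqref{eq:cube},
\[
\Es[\hat U_j^2]^{1/2}\ge\EE[U_j^2]^{1/2}-C\sqrt{s_j}\lambda\ge L^{-1/2}-o(1).
\]
Under (B)(ii), condition on $\bX_{-j}$. Then $\hat U_j$ is a monic cubic polynomial in $X_j$. If $|\hat U_j|\le(12L)^{-3}$, then $X_j$ is within $1/(12L)$ of the real part of one of the three roots. This has probability at most $1/2$, so $\Es[\hat U_j^2]\ge(12L)^{-6}/2$.

\paragraph{Part (d).} All three Lasso errors have Euclidean norm at most $C\sqrt t\lambda$. By \eqref{eq:mu}, \eqref{eq:muc} and Lemma \ref{lem:bal}(ii), so do $\bb$, $\ba_j$ and $\bc_j$. Now apply \eqref{eq:basic} and \eqref{eq:cube} to
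\[
\psi_j-U_j\cE=(\hat U_j-U_j)\hat\cE+U_j(\hat\cE-\cE)-\hat Z_j\bX^\top\bc_j.
\]
Each term has $[\cdot]_4\le C\sqrt t\lambda$, which proves (d). \qed

\subsection{Proof of Theorem \ref{th:simul}}
Condition on $I_1,\dots,I_4$, on the event of Lemma \ref{lem:score}. For $j\in\mathcal J$, let $\xi_i$, $i\in I_5$, be the values of $\psi_j-\Es[\psi_j]$. Let $\mathcal W_j=\sum_i\xi_i/(\sum_i\xi_i^2)^{1/2}$. Then
\begin{equation}\label{eq:self}
\hat\sigma_j^2=\Big(1-\frac{\mathcal W_j^2}N\Big)\frac1N\sum_i\xi_i^2,\qquad\frac{\sqrt N(\hat\theta_j-\Es[\psi_j])}{\hat\sigma_j}=\frac{\mathcal W_j}{(1-\mathcal W_j^2/N)^{1/2}}.
\end{equation}
The Chernoff bound with $e^{-x}\le1-x+x^2/2$, $x\ge0$, shows that $N^{-1}\sum_i\xi_i^2\le\sigma_{*j}^2/2$ has probability at most $\exp(-N\sigma_{*j}^4/(8\Es[\xi_i^4]))\le e^{-N/C}$. We may thus exclude this event for all $j\in\mathcal J$.

Note that $z\asymp\sqrt{\log p}$. If $|\mathcal W_j|\le z$, then \eqref{eq:self} gives $\hat\sigma_j\ge1/C$. By Lemma \ref{lem:score}(b), the standardized bias $\sqrt N|\Es[\psi_j]-\theta_j|/\hat\sigma_j$ is then at most $\varepsilon_n=C\delta_n(d)$. Put $z'=(z-\varepsilon_n)(1-z^2/N)^{1/2}$. By \eqref{eq:self}, $|\mathcal W_j|<z'$ implies $\sqrt N|\hat\theta_j-\theta_j|<z\hat\sigma_j$.

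We use Theorem 2.3 of \citet{jsw}. For $N$ i.i.d.\ centered variables with $\varsigma=\EE|\xi|^3/(\EE\xi^2)^{3/2}$, it states that the self-normalized sum satisfies
\[
\Big|\frac{\PP(\mathcal W\ge x)}{1-\Phi(x)}-1\Big|\le\frac{C\varsigma(1+x)^3}{\sqrt N}\qquad\text{for }0\le x\le(\sqrt N/\varsigma)^{1/3},
\]
with a universal $C$. Here $\varsigma$ is bounded by Lemma \ref{lem:score}(a) and (c), and $z^3=o(\sqrt N)$ by (A2). Moreover, $z(z-z')\le z\varepsilon_n+z^4/N\to0$. The normal hazard rate at $x\ge0$ is at most $1+x$, so $(1-\Phi(z'))/(1-\Phi(z))\to1$. It follows that $\PP(|\mathcal W_j|\ge z')\le(1+o(1))\alpha/p$, uniformly in $j\in\mathcal J$. A union bound finishes the proof. \qed

\subsubsection{Proof of Corollary \ref{cor:sem}}
We need $\theta_j=0$ and a bound on $d_j$ for $j\in\mathcal J$. Both are essentially contained in Lemmata 5 and 6 and Theorem 9 of \citet{sby}; here is a short argument.

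Let $\bX^{\rm all}$ collect all nodes, and let $\mathcal K$ consist of $j$ and its children. The residual of $X_j$ on all other nodes is proportional to the $j$-th entry of
\[
\operatorname{Cov}(\bX^{\rm all})^{-1}\bX^{\rm all}=(\mathbf I-\mathbf B)^\top\operatorname{Cov}(\boldsymbol\Psi)^{-1}\boldsymbol\Psi.
\]
It is therefore linear in $\boldsymbol\Psi_{\mathcal K}$. By the structural equations, $\boldsymbol\Psi_{\mathcal K}$ is linear in $X_j$ and its Markov boundary, which are observed. So this residual equals $Z_j$, and $\bgam_j$ is supported on the boundary.

By independence, the projection of $Z_j^3$ on all nodes is also linear in $\boldsymbol\Psi_{\mathcal K}$, and hence equals $\bX^\top\bg_j$. Thus $U_j$ is orthogonal to every node, which gives $\theta_j=\EE[U_jY]=0$. By \eqref{eq:U}, $\tilde\bgam_j$ is supported on the boundary too. Hence $\max_{j\in\mathcal J}d_j=o(\sqrt n/\log^{3/2}p)$, and Theorem \ref{th:simul} applies. \qed

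\subsection{Proof of Theorem \ref{th:lower}}
Our constructions are transformations of one Gaussian experiment. Set
\[
\rho^2=\frac{\eta t\log p}{4n}=o(1).
\]
Let $\bX_{-1}\sim\cN(\mathbf 0,\mathbf I_{p-1})$, and let $\nu_1,\nu_2,\nu_3$ be standard normal. Let $\omega$ be a uniform random sign. All these are independent. Let $\bu\in\mathbb R^{p-1}$ have $t$ entries equal to $t^{-1/2}$ and the others zero. Under $P_{\bu}$, put $H=\bu^\top\bX_{-1}$. Under $Q$, let $H$ be a further independent standard normal variable. In both cases, define
\[
\zeta_l=\rho H+\sqrt{1-\rho^2}\,\nu_l,\qquad l=1,2.
\]

\begin{lemm}\label{lem:tv}
Consider $n$ independent copies of $(\zeta_1,\zeta_2,\bX_{-1})$. The total variation distance between their law under $Q$ and the uniform mixture over $\bu$ of their laws under $P_{\bu}$ tends to zero.
\end{lemm}

Below, $(X_1,Y)$ is always a fixed function of $(\zeta_1,\zeta_2,\omega,\nu_3)$. The conclusion of the lemma therefore carries over to the data $(\bX,Y)$. Under $Q$, the pair $(X_1,Y)$ is independent of $\bX_{-1}$, so that $Z_1=X_1$ and $s_1=\tilde s_1=0$.

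\paragraph{Construction I.} Let $X_1=\zeta_1+\omega$ and $Y=\zeta_2$. Under $P_{\bu}$, model \eqref{eq:null} holds with coefficients $\rho\bu$ on $\bX_{-1}$. Moreover, $\bgam_1=\rho\bu$, and $Z_1=\omega+\sqrt{1-\rho^2}\nu_1$ is independent of $\bX_{-1}$. Thus $(s,s_1,\tilde s_1)=(t,t,0)$.

Under $Q$, the variable $H$ is a hidden confounder of $X_1$ and $Y$, and $s=1$. We have $\EE[X_1^2]=2$, $\EE[X_1^4]=10$, $\EE[X_1Y]=\rho^2$ and $\EE[X_1^3Y]=6\rho^2$. Hence $\theta_1=6\rho^2-10\rho^2/2=\rho^2$.

\paragraph{Construction II.} Choose $x_0>0$ with $\EE[\zeta_1^2\mathbf 1\{|\zeta_1|\le x_0\}]=1/2$, and let $f(x)=x\operatorname{sign}(|x|-x_0)$. This map preserves both Lebesgue measure and the standard normal law, and $\EE[\zeta_1f(\zeta_1)]=0$. Consequently,
\[
c_f:=\EE[\zeta_1f(\zeta_1)^3]=\EE[\zeta_1^3f(\zeta_1)]=\EE\big[\zeta_1^2\,|\zeta_1^2-x_0^2|\big]>0.
\]
Let $X_1=f(\zeta_1)$ and $Y=\zeta_2$. Under $P_{\bu}$, model \eqref{eq:null} holds as before. Since $\EE[\bX_{-1}\mid\zeta_1]=\rho\bu\zeta_1$, we get $\bSig=\mathbf I$ and $\tilde\bgam_1=c_f\rho\bu$. Thus $(s,s_1,\tilde s_1)=(t,0,t)$. Under $Q$, we have $\EE[Y\mid\zeta_1]=\rho^2\zeta_1$, so $\bbeta=\mathbf 0$ and $\theta_1=c_f\rho^2$.

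\paragraph{Construction III.} Let $X_1=\zeta_1+\omega$. The law of $(X_1,\zeta_1)$ does not depend on $n$, and $\EE[\zeta_1\mid X_1]=X_1-\tanh X_1$. The four functions
\[
x,\qquad x^3,\qquad x-\tanh x,\qquad x^2(x-\tanh x)
\]
are linearly independent on $[-1,1]$, because they are analytic and $\tanh$ is not rational. Their Gram matrix under the law of $X_1$ restricted to $[-1,1]$ is thus invertible. Hence there is a fixed bounded function $h$ with
\begin{equation}\label{eq:h}
\EE[X_1h(X_1)]=\EE[X_1^3h(X_1)]=\EE[\zeta_1h(X_1)]=0,\qquad\EE[\zeta_1X_1^2h(X_1)]=1.
\end{equation}
Let $Y=h(X_1)+\nu_3$. Under $Q$, we have $\bbeta=\mathbf 0$ and $\theta_1=0$. Under $P_{\bu}$, we have $\EE[\bX_{-1}Y]=\rho\bu\,\EE[\zeta_1h(X_1)]=\mathbf 0$, so again $\bbeta=\mathbf 0$. The design is that of Construction I, and thus $(s,s_1,\tilde s_1)=(0,t,0)$.

Under $P_{\bu}$ and given $(\zeta_1,\omega)$, the residual $Z_1=X_1-\rho H$ is normal with mean $X_1-\rho^2\zeta_1$ and variance $\rho^2(1-\rho^2)$. By \eqref{eq:h},
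\[
\theta_1=\EE\Big[\big\{(X_1-\rho^2\zeta_1)^3+3\rho^2(1-\rho^2)(X_1-\rho^2\zeta_1)\big\}h(X_1)\Big]=-3\rho^2+O(\rho^4).
\]
This value does not depend on $\bu$.

\paragraph{Conclusion.} Once $\rho\le1/2$, all these laws have $\|\bbeta\|_2\le1$ and $\Var(Y\mid\bX)\ge3/4$. The smallest eigenvalue of $\bSig$ is at least $1/2$, and the density of $X_1$ given $\bX_{-1}$ is at most $1$. The norms $[X_1]_1$ and $[Y]_1$ are bounded by universal constants. So the regularity conditions in the definition of $\mathcal P$ hold for a universal $L$.

In (a), we have $t_0\ge t$, and $t_1\ge t$ or $t_2\ge t$. Use Construction I if $t_1\ge t$, and Construction II otherwise. Every $P_{\bu}$ lies in $\mathcal P_0(t_0,t_1,t_2)$. By Lemma \ref{lem:tv}, $\EE_Q[\phi_n]$ exceeds the average of $\EE_{P_{\bu}}[\phi_n]$ by at most $o(1)$. This proves (a).

In (b), we have $t_1\ge t$ or $\min(t_0,t_2)\ge t$. Use Construction III in the first case and Construction II in the second. Then $Q$ and all $P_{\bu}$ lie in $\mathcal P(t_0,t_1,t_2)$. The value of $\theta_1$ is common to all $P_{\bu}$, and differs from its value under $Q$ by at least a constant times $\rho^2$. By Lemma \ref{lem:tv}, any estimator errs by at least half this difference with probability at least $1/2-o(1)$ under one of these laws.

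For the term $n^{-1/2}$, take $\bX\sim\cN(\mathbf 0,\mathbf I_p)$, and compare $Y=\nu_3$ with $Y=\nu_3+n^{-1/2}f(X_1)$. Both laws lie in $\mathcal P(0,0,0)$, with $\theta_1=0$ and $\theta_1=c_fn^{-1/2}$, respectively. The Kullback--Leibler divergence between the two samples is $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Any estimator thus errs by at least $c_fn^{-1/2}/2$ with probability at least $1/4$ under one of them. Taking the larger of the two separations proves (b). \qed

\subsubsection{Proof of Lemma \ref{lem:tv}}
Under each of the laws, $\zeta_1-\zeta_2$ has the same distribution and is independent of $(\zeta_1+\zeta_2,\bX_{-1})$. It can thus be discarded. The variable $\bar\zeta=(\zeta_1+\zeta_2)/\sqrt{2+2\rho^2}$ is standard normal. Its covariance with $\bX_{-1}$ is zero under $Q$ and $\tau\bu$ under $P_{\bu}$, where $\tau^2=2\rho^2/(1+\rho^2)\le2\rho^2$.

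By Mehler's formula, the likelihood ratio of one observation is
\[
\Lambda_{\bu}=\sum_{l\ge0}\tau^l\,\mathrm{h}_l(\bar\zeta)\,\mathrm{h}_l(\bu^\top\bX_{-1}),
\]
where $\mathrm h_l$ are the orthonormal Hermite polynomials. As $0\le\tau^2\bu^\top\bu'\le1/2$, we get
\[
\EE_Q[\Lambda_{\bu}\Lambda_{\bu'}]=\sum_{l\ge0}(\tau^2\bu^\top\bu')^l=\frac1{1-\tau^2\bu^\top\bu'}\le\exp(4\rho^2\bu^\top\bu').
\]
Let $\bu,\bu'$ be independent and uniform. The overlap $t\bu^\top\bu'$ of their supports is hypergeometric. By \citet[Theorem 4]{hoeffding}, its moment generating function is at most that of a binomial variable with parameters $t$ and $t/(p-1)$. Since $4n\rho^2=\eta t\log p$, the chi-squared divergence of the mixture from the law under $Q$ satisfies
\[
1+\chi^2\le\EE\big[p^{\eta t\bu^\top\bu'}\big]\le\Big(1+\frac{tp^\eta}{p-1}\Big)^t\le\exp\Big(\frac{p^{1-\eta}}{p-1}\Big)\to1.
\]
The total variation distance is at most $\sqrt{\chi^2}/2$, which proves the lemma. \qed

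\end{document}
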